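# Deterministic Cooperative Caching Without Extra Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of $n$ caches with total capacity $m$ receives an arbitrary sequence of read and write requests for unit-size objects, each of which must be stored somewhere at all times. Requests are charged by distance, and copying an object costs $D\ge1$ times the distance. In 1992, Bartal, Fiat, and Rabani gave a deterministic $O(m)$-competitive algorithm for this distributed paging problem on uniform networks, and conjectured that the same ratio is achievable on every network.

We prove their conjecture up to factors polylogarithmic in $n$ and in the aspect ratio $\Delta$ of the network, without enlarging any cache. For $D=1$ we obtain the ratio $O(m\log^4(2\Delta))$ on every network, and the optimal ratio $O(m)$ on hierarchical (ultrametric) networks of any depth. Both bounds extend to arbitrary $D$ at the price of a factor $O(\log^6 n)$. The algorithms are deterministic and centralized.

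## 1 Introduction

Caches that cooperate can answer one another's requests, and they can also lend one another space. A node that needs room may discard a replica, or it may move an object to a neighbor, which must then make room in turn. The decisions for different objects are therefore coupled across the whole network.

Korupolu, Plaxton, and Rajaraman [10] showed how to make these decisions optimally when the network is hierarchical and the access frequencies are known and fixed. For arbitrary request sequences, the main positive results on non-uniform networks give the on-line algorithm more memory than its adversary. Awerbuch, Bartal, and Fiat [2] obtain a polylogarithmic competitive ratio using caches that are larger by a polylogarithmic factor. Li, Plaxton, Tiwari, and Venkataramani [13] obtain a constant ratio for reads in a hierarchy, using caches that are larger by a factor proportional to its depth.

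This paper asks what a deterministic algorithm can guarantee with no extra memory. For a single cache the best ratio is the cache size [15]. Bartal, Fiat, and Rabani [4] conjectured that dividing the memory among the nodes of an arbitrary network changes this answer by at most a constant factor. They proved the conjecture when all distances are equal. We know of no earlier deterministic bound for general networks that is even polynomial in the total memory. Treating the problem as a task system [6] gives an exponential bound.

### 1.1 The problem

We are given $n$ nodes with a metric on them, and a cache at each node. The caches have $m$ slots in total, and every object must occupy at least one slot. A read is served by the nearest copy of the object, and a write must reach all of its copies. Between requests an algorithm may delete copies for free, and may send a copy from one node to another at $D$ times their distance. The case $D=1$ is the usual caching model, in which a remote read ships the whole object. Section 2 contains the formal definitions.

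No deterministic algorithm has ratio $o(m)$, even on two nodes. To see this, take two caches of size $k$ and $k+1$ objects, and apply the paging lower bound [15] at one of the nodes.

### 1.2 Our results

Let $\Delta$ be the ratio of the largest to the smallest distance between distinct nodes. All of the following algorithms are deterministic, handle reads and writes, and use the same cache sizes as the adversary.

- For $D=1$, every network admits the ratio $O(m\log^4(2\Delta))$. This is our main result (Theorem 5.1).
- For $D=1$, every hierarchical network admits the ratio $O(m)$, and hence every network admits the ratio $O(nm)$ (Theorem 7.1).
- These bounds hold for every $D\ge1$ with an additional factor $O(\log^6 n)$ (Theorem 8.1).

Thus the conjecture holds within a factor $\mathrm{polylog}(n)$ on every network of polynomial aspect ratio, which includes every unweighted graph. For $D=1$ it holds as stated on hierarchies and on networks of bounded aspect ratio. We do not remove the logarithmic factors in general. Our algorithms are centralized, and we do not account for computation or control messages.

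The main idea is to run $O(\log(2\Delta))$ algorithms for the $m$-server problem side by side, and to restart them at geometrically spaced rates. A replica is kept only if all of the relevant server algorithms agree to cover it. We then show that their choices can be reconciled with the true cache sizes, at a cost that adds over the scales instead of multiplying. Section 3 describes the server algorithm, and Section 4 the caching algorithm. Section 5 gives the analysis, except for the reconciliation lemma, which is proved in Section 6. Sections 7 and 8 treat hierarchies and general $D$.

### 1.3 Related work

The problem was introduced in [4] as constrained file allocation, together with a $3m$-competitive algorithm for uniform networks. On those networks, randomization gives a logarithmic ratio [1]. Bartal [3] gave a randomized $O(\log m\log n)$-competitive algorithm for general networks when replication is forbidden. The results of [2, 13] are incomparable to ours: they use more memory and have smaller ratios, and the algorithm of [2] is distributed.

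We use several known ideas. Section 3 follows the work function analysis of Koutsoupias and Papadimitriou [12], with the accounting of Koutsoupias [11]. Rejections were added to that analysis in [5], and its additive constant was removed in [8]. We include the short proof because we also need the servers to stay near their starting points. Our aging of replicas is in the spirit of Young's algorithm [16], and our packing arguments are of the kind used for on-line Steiner trees [9]. Section 7 combines the tree algorithm of Chrobak and Larmore [7] with the non-concrete placements of [10]. The only substantial result that we use without proof is a theorem of Mendel and Naor [14], in Section 8.

## 2 Preliminaries

### 2.1 The distributed paging problem

Let $(V,d)$ be a metric space on $n\ge2$ *nodes*, with nonzero distances in $[1,\Delta]$. Put $h=\lceil\log_2(\Delta+1)\rceil$. Node $u$ has $\mathit{size}(u)\ge1$ slots, and $m$ is the total number of slots. The set $\Psi$ of *objects* has at most $m$ elements. A *placement* $A$ assigns a nonempty set $A(\psi)\subseteq V$ to each object, with at most $\mathit{size}(u)$ objects at each node $u$.

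A *read* of $\psi$ at $u$ costs $d(u,A(\psi))$. A *write* of $\psi$ at $u$ costs $\mathit{st}(A(\psi)\cup\{u\})$, where $\mathit{st}$ is the length of a minimum Steiner tree. A *transfer* creates a copy at one node from a copy at another. Its *length* is the distance between the two nodes, and its cost is $D$ times its length. Deletions are free.

Before each request is revealed, an algorithm may perform any sequence of transfers and deletions that ends in a placement. In particular, two full caches may exchange objects. All algorithms start from the same placement.

We write $\mathit{opt}$ for the optimal off-line cost, and "const" for any quantity that does not depend on the request sequence. An algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathit{opt}+\mathrm{const}$. Until Section 8 we assume that $D=1$.

### 2.2 Multisets

We identify multisets of points with their multiplicity vectors. For multisets $X$ and $Y$ of equal size, $\|X-Y\|$ denotes the cost of a cheapest perfect matching between them. This is the transportation norm, so it depends only on the vector $X-Y$ and obeys the triangle inequality. Restricting a cheapest matching gives the following fact.

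**Lemma 2.1** *If $Y\subseteq X$ and $|X|=|X'|$, then some $Y'\subseteq X'$ satisfies $\|Y-Y'\|\le\|X-X'\|$.* ■

We let $S$ denote the multiset that contains each node $u$ exactly $\mathit{size}(u)$ times.

### 2.3 The reference schedule

Let the request of *round* $t$ be for object $\psi_t$ at node $u_t$.

**Lemma 2.2** *There are placements $A^*_0,A^*_1,\dots$, beginning with the initial placement and connected by transfers of total length $L\le5\,\mathit{opt}$, such that $u_t\in A^*_t(\psi_t)$ for every $t$, and $A^*_t(\psi_t)=\{u_t\}$ if request $t$ is a write.*

**Proof:** Follow an optimal schedule. At request $t$, move the nearest copy to $u_t$, exchanging it with another object if $u_t$ is full. For a write, also delete the other copies. Call the result $A^*_t$, and then undo these changes. The two exchanges cost at most four times the cost of the request. The deleted copies can be restored along the Steiner tree of the write. ■

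We call this the *reference schedule*. Its *genealogy* is the forest whose vertices are all copies that ever exist in it, with an edge for each transfer. We regard each edge as a line segment of the length of that transfer. The genealogy has total length $L$ and at most $m$ roots. Two copies joined by a path of length $\ell$ lie at nodes at distance at most $\ell$.

For a copy in $A^*_t$ and for $t'\le t$, its *ancestor in round $t'$* is its most recent ancestor, possibly itself, that had been created by the time $A^*_{t'}$ was reached. This ancestor is present in $A^*_{t'}$.

## 3 A server algorithm that stays near its start

In this section, $m$ servers start at a configuration $X^0$ in a finite metric space. Requests $r_1,r_2,\dots$ arrive at points of the space. Each request must be visited by a server or *rejected* at a fixed penalty $\varepsilon>0$. Let $\mathit{best}$ be the optimal off-line cost of the requests so far.

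**Lemma 3.1** *For every budget $\beta\in(0,\infty]$ there is a deterministic on-line algorithm with the following properties. As long as $\mathit{best}\le\beta$, its total cost is at most $12m\cdot\mathit{best}$, and its configuration $X$ after each request satisfies $\|X-X^0\|\le3\beta$.*

**Proof:** Let $W_t(X)$ be the least cost of handling $t$ requests and ending at $X$. Then $W_t(X)\ge W_{t-1}(X)\ge\|X-X^0\|$, and

$$W_t(X)=\min\Big\{W_{t-1}(X)+\varepsilon,\ \min_{x\in X}\big[W_{t-1}(X-x+r_t)+d(x,r_t)\big]\Big\}.\tag{1}$$

Put $\nabla_t=\max_X\,(W_t(X)-W_{t-1}(X))$, so that $\nabla_t\le\varepsilon$. We first show that $\sum_t\nabla_t\le4m\cdot\mathit{best}$.

The value $W_t(X)$ is the cost of a cheapest perfect matching in a bipartite graph. The left side consists of $X^0$ and the requests, and the right side consists of the requests and $X$. Each item on the left is joined to every later item on the right at cost equal to their distance, and each request is joined to itself at cost $\varepsilon$. Superimpose optimal matchings for two configurations $X$ and $Z$. The alternating path that starts at a given $z\in Z$ ends at some $x\in X$. Switching along it gives

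$$W_t(X)+W_t(Z)\ge W_t(X-x+z)+W_t(Z-z+x).\tag{2}$$

Write $\sigma(a,X)=\sum_{x\in X}d(a,x)$ and $g_t(a)=\min_X\,(W_t(X)-\sigma(a,X))$. The function $g_t(a)$ is nondecreasing in $t$ and $m$-Lipschitz in $a$. We claim that $\nabla_t\le g_t(r)-g_{t-1}(r)$ for $r=r_t$.

Apply (1) to a configuration that attains $g_t(r)$. If the first term is the minimum, then $g_t(r)\ge g_{t-1}(r)+\varepsilon$ and the claim holds. Otherwise $g_t(r)=W_{t-1}(Z)-\sigma(r,Z)$ for some $Z$ containing $r$. For any $X$, inequality (2) with $z=r$ then yields

$$W_{t-1}(X)+W_{t-1}(Z)\ge\big[W_t(X)-d(x,r)\big]+\big[g_{t-1}(r)+\sigma(r,Z)+d(x,r)\big],$$

which proves the claim.

Now follow an optimal solution, return it to $X^0$ at the end, and consider the sum of $g_t$ over its servers. The sum rises by at least $\nabla_t$ when request $t$ is visited. It falls by at most $m$ per unit of movement, and the movement is at most $2\,\mathit{best}$. Its net change is at most $2m\cdot\mathit{best}$, because $g_0(a)=-\sigma(a,X^0)$ and $g_t(a)\le2\,\mathit{best}-\sigma(a,X^0)$. A rejected request has $\nabla_t\le\varepsilon$, and its penalty lowers the bound on the movement by $2\varepsilon$. Hence $\sum_t\nabla_t\le4m\cdot\mathit{best}$.

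The algorithm, when at $X$, follows a minimizing term of (1): it rejects, or it moves $x$ to $r_t$. If the value of $W_t$ at its configuration then exceeds $3\beta$, it moves to a minimizer of $W_t$.

A move of the first kind lowers $W_t$ by its length. A move of the second kind, from value $w>3\beta$, has length at most $w+\mathit{best}\le2(w-\mathit{best})$, which is twice the decrease of $W_t$. So the total movement is at most $2\sum_t\nabla_t$. A rejection occurs only if $\nabla_t=\varepsilon$, so the total cost is at most $3\sum_t\nabla_t$. Finally, $\|X-X^0\|\le W_t(X)\le3\beta$. ■

## 4 The restarting algorithm

The algorithm maintains a set $P$ of *demands*, each of which stands for one stored copy. This section determines which demands exist. Section 6 determines the node at which each is stored.

Let $\varepsilon=1/(16m)$ and $w_i=2^i-1$. Note that $w_0=0$, $w_h\ge\Delta$, and $\sum_{i\le j}w_i\le2w_j$. A demand $p$ has a fixed object $\psi_p$ and a fixed *center* $c_p\in V$. It also has an *age* and a *level* in $\{0,\dots,h\}$, both of which start at zero and never decrease. We define

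$$\mathit{radius}(p)=\max\{\mathit{age}(p),\,w_{\mathit{level}(p)}\},\qquad P_i=\{p\in P:\mathit{level}(p)\le i\}.$$

The *point* of $p$ is $(c_p,\psi_p)\in V\times\Psi$. The distance between two points of $V\times\Psi$ is the distance between their nodes, plus $\varepsilon$ if their objects differ. Let $X^0$ be the multiset of $m$ points that describes the initial contents of the slots, with an arbitrary object named for each empty slot.

We run $h+1$ instances of the algorithm of Lemma 3.1 on $V\times\Psi$, called *fleets*. Fleet $i<h$ has budget $2^i/8$, and fleet $h$ has budget $\infty$. To *restart* a fleet is to return it to $X^0$ and erase its requests. The periods between restarts are its *phases*. Initially we keep one copy of each object and create a demand centered there. Each round then proceeds as in Figure 1.

> **Restarting Algorithm** (request for $\psi$ at $u$)
>
> - **Arrival.** Create a demand for $\psi$ with center $u$. For a read, drop every older demand $q$ for $\psi$ with $d(u,c_q)\le2\,\mathit{radius}(q)$. For a write, drop every older demand for $\psi$.
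> - **Covering.** While there are $i$ and $p\in P_i$ such that fleet $i$ has no server at the point of $p$:
>   1. *Charge* $p$: add $\varepsilon$ to its age, and append its point to the requests of fleet $i$.
>   2. If the optimal cost of those requests is within the budget, let fleet $i$ respond. Otherwise fleet $i$ *overflows*: restart fleets $0,\dots,i$, and raise every demand in $P_i$ to level $i+1$.
>   3. *Prune*: while some demand $q$ has another demand for the same object centered within $2\,\mathit{radius}(q)$ of $c_q$, drop one such $q$.

Figure 1: One round of the restarting algorithm.

Every object always has a demand. Whenever the loop condition is tested, distinct demands $p$ and $q$ for the same object satisfy

$$d(c_p,c_q)>2\,\mathit{radius}(p).\tag{3}$$

Lemma 5.4 shows that the loop terminates. When it does, fleet $h$ covers the distinct points of all demands, so $|P|\le m$. During a round, $|P|\le m+1$.

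Fleet $h$ alone knows nothing about cache sizes. It may gather more servers in a region than the region has slots. That is acceptable only while the region contains rarely requested objects that can be stored far away. The other fleets enforce this condition at each scale, since fleet $i$ covers the recent demands while remaining within $O(2^i)$ of the actual slots.

## 5 Analysis of the restarting algorithm

Fix any finite prefix of the execution, possibly ending in the middle of a round. We bound three quantities.

- $M$ is the total movement of the fleets, including restarts.
- $R$ is the sum of the final radii of all demands ever created.
- $F$ is the sum of the gaps of the requests. The *gap* of a request is the distance from the requesting node to the nearest center of an older demand for the object.

Put $N=hL+m\Delta$.

### 5.1 Demands and reference copies

In Sections 5.1 and 5.2 we consider only demands that are charged at least once. The *life* of such a demand $p$ is the interval of rounds from its creation to its last charge. Let $b_p$ be the larger of $1/4$ and the age of $p$ just before its last charge.

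**Lemma 5.1** *Let $p\ne q$ be demands for the same object. If $b_p,b_q\ge s$ and $d(c_p,c_q)\le2s$, then their lives are disjoint.*

**Proof:** Suppose that the last charge of $p$ comes first. Just before that charge, every other demand for the object is farther than $2b_p$ from $c_p$, by (3) and because distinct nodes are at distance at least $1$. So $q$ does not exist at that moment. Since $q$ is charged later, it is created in a later round. ■

Let $y_p$ be the reference copy of $\psi_p$ nearest to $c_p$ in the last round of the life of $p$. In each round of that life, the *partner* of $p$ is the ancestor of $y_p$ in that round. Let $\Gamma_p$ be the genealogical path from $y_p$ back to the first partner, and let $|\Gamma_p|$ be its length. Define

$$\rho_p=d(c_p,y_p)+|\Gamma_p|,\qquad \mathit{offset}(p)=\min\{b_p,\rho_p\}.$$

The partner of $p$ is always within $\rho_p$ of $c_p$. A nonzero offset is at least $1/4$.

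**Lemma 5.2** $\sum_p\mathit{offset}(p)=O(N)$.

**Proof:** Fix $s>0$. We count the demands with offset at least $s$, in two groups.

Suppose first that $d(c_p,y_p)>s/2$. When $p$ is created, the reference schedule has a copy of $\psi_p$ at $c_p$. Assign to $p$ the segment of the genealogy that runs from this copy toward the root for length $s/4$, or until it reaches the root.

These segments are disjoint. If those of $p$ and $q$ share a point, then $d(c_p,c_q)\le s/2$, so by Lemma 5.1 one life precedes the other, say that of $p$. Consider the copy at which the segment of $q$ starts, and take its ancestor in the last round of the life of $p$. This ancestor lies between that copy and the shared point. It is therefore within $s/4+s/4$ of $c_p$, which contradicts the choice of $y_p$. Hence the first group has at most $4L/s+m$ members.

Suppose next that $d(c_p,y_p)\le s/2$. Then $|\Gamma_p|\ge s/2$, and we assign to $p$ the part of $\Gamma_p$ of length $s/2$ that starts at $y_p$. If the parts of $p$ and $q$ overlap on an edge, then $d(c_p,c_q)\le2s$, and the transfer of that edge occurs during both lives. This contradicts Lemma 5.1. Hence the second group has at most $2L/s$ members.

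The offsets in $[s,2s)$ thus sum to at most $12L+2ms$. Summing over the powers of two in $[1/4,2\Delta)$ gives $O(N)$. A demand with offset at least $2\Delta$ has $\rho_p\le2|\Gamma_p|$. Such demands for one object have disjoint lives, so together they contribute at most $2L$. ■

### 5.2 Cost comparison: fleets versus reference

**Lemma 5.3** *For any $k$ phases of one fleet, the optimal costs of their request sequences sum to at most $k/16+O(N)$. Here a request that causes an overflow belongs to the phase that it ends.*

**Proof:** Keep each reference copy in a fixed slot, and label each slot with the last object that it held (initially as in $X^0$). In each phase, an off-line solution keeps one server per slot, normally at the point given by the node and label of that slot. Reaching this configuration from $X^0$ costs at most $m\varepsilon=1/16$. Every later change of label comes from a transfer, so these changes cost at most $\varepsilon L$ over all phases.

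Consider a demand $p$ that is requested from the fleet in the phase. It was created during the phase, since a restart of fleet $i$ empties $P_i$. Its requests are rejected as long as its age before the charge is less than $\rho_p$. The penalties are zero if $\rho_p=0$, and otherwise at most $\mathit{offset}(p)+\varepsilon\le2\,\mathit{offset}(p)$.

From the first charge at which its age is already at least $\rho_p$, through its last charge, $p$ *borrows* the server of its partner's slot and keeps it at the point of $p$. Two simultaneous borrowers have different partners, since (3) gives $d(c_p,c_q)>\rho_p+\rho_q$ if their objects agree.

Borrowing and returning the server each cost at most $\rho_p$. When the partner changes from $y$ to $y'$, the configuration changes by at most $d(y,y')$ in norm, apart from the label changes already counted. These changes total at most $|\Gamma_p|\le\rho_p$. A demand borrows only if $\rho_p\le b_p$, so its total cost is at most $5\,\mathit{offset}(p)$. Now apply Lemma 5.2. ■

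**Lemma 5.4** *Every round terminates, and $M+R=O(hmN)$.*

**Proof:** Suppose that fleet $i<h$ overflows $k_i$ times. Lemma 5.3 gives $k_i2^i/8\le k_i/16+O(N)$, so $k_i=O(N/2^i)$. Fleet $i$ therefore has at most $1+\sum_{j\ge i}k_j=O(N/2^i)$ phases. By Lemma 3.1 it pays $O(m2^i)$ in each, and a restart moves it no farther than it moved during the phase. Fleet $h$ has one phase, of optimal cost $O(N)$. Thus each fleet pays $O(mN)$.

Every charge causes an overflow or costs some fleet at least $\varepsilon$. This bounds the number of charges in any prefix by a function of the request sequence, which proves termination. It also shows that the ages sum to $O(hmN)$. Changes of level add at most $\sum_ik_i(m+1)w_{i+1}=O(hmN)$ to the radii. ■

### 5.3 The gaps

**Lemma 5.5** $F=O(h(R+L))+\mathrm{const}$.

**Proof:** For $Z\subseteq V$, an *$s$-packing* consists of a subset of $Z$ and numbers $r_x\in[s/4,s/2]$ for its members, such that $r_x+r_y\le d(x,y)$ whenever $x\ne y$. Its value is $\sum_x(r_x-s/4)$. Let $\mathit{span}(Z)$ be the sum, over $s=1,2,\dots,2^{h-1}$, of the largest value of an $s$-packing. We claim that for nonempty $Z$ and $\delta=d(x,Z)$,

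$$\delta/8\le\mathit{span}(Z\cup\{x\})-\mathit{span}(Z)\le h\delta.\tag{4}$$

Assume $\delta>0$. For the lower bound, take the scale $s\in(\delta/2,\delta]$ and add $x$ to an optimal packing with $r_x=s/2$.

For the upper bound, take a packing that uses $x$. If $r_x-\delta<s/4$, remove $x$. Otherwise the point $y\in Z$ nearest to $x$ is not in the packing, and we replace $x$ by $y$ with $r_y=r_x-\delta$. In either case we lose at most $\delta$.

Now sum, over all objects, the span of the set of centers of the object's demands. This potential is nonnegative and bounded. Creating a demand raises it by at least one eighth of the gap. Dropping a demand $q$ at a read or by pruning lowers it by at most $2h\,\mathit{radius}(q)$.

At a write of $\psi$, remove the older centers leaf by leaf from a minimum spanning tree of all centers for $\psi$. The potential falls by at most $h$ times the length of this tree. Unless this is the first write of $\psi$, every center has held a reference copy descended from the single copy at the previous write. The tree is then at most twice as long as the reference transfers of $\psi$ since that write. So the writes lower the potential by at most $2hL+\mathrm{const}$ in total. ■

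### 5.4 The main theorem

An *assignment* maps each demand $p$ to a node $\pi(p)$, with at most $\mathit{size}(u)$ demands at each node $u$. The *movement* of a sequence of assignments is the total distance traveled by the demands, where a new demand starts at its center. The following is our main technical lemma. Its proof occupies Section 6.

**Lemma 5.6** *Assignments can be chosen on-line, one at the end of each round, so that $d(c_p,\pi(p))\le52h\,\mathit{radius}(p)$ for every demand, and the movement is $O(hM+h^2R)$.*

The caching algorithm serves each request from its current placement, runs the round, and then stores $\psi_p$ at $\pi(p)$ for every $p\in P$.

**Lemma 5.7** *If the assignments have movement $T$ and satisfy $d(c_p,\pi(p))\le\kappa\,\mathit{radius}(p)$ with $\kappa\ge1$, then the caching algorithm has cost $O(T+\kappa(F+R))$.*

**Proof:** Consider a request at $u$ with gap $\delta=d(u,c_q)$. The algorithm has a copy within $\delta+\kappa\,\mathit{radius}(q)$ of $u$. Either $\mathit{radius}(q)<\delta/2$, or $q$ is dropped in this round. Hence the distances from the requests to their nearest copies sum to $O(\kappa(F+R))$.

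This sum pays for the reads and for bringing each new demand's object to its center. All other transfers are covered by $T$. A write costs at most the distance to the nearest copy plus $\mathit{st}(A(\psi))$. The algorithm has a single copy of $\psi$ initially and after each write of $\psi$, so $\mathit{st}(A(\psi))$ is at most the length of its transfers of $\psi$ since then. ■

Combining Lemmas 5.4 through 5.7, the cost is $O(h^3mN)+\mathrm{const}$, where $N\le5h\cdot\mathit{opt}+\mathrm{const}$.

**Theorem 5.1** *For $D=1$, on every network and with the same cache sizes as the adversary, the restarting algorithm is $O(m\log^4(2\Delta))$-competitive.* ■

## 6 Proof of the main technical lemma

We first choose the slots that will be vacant, and then assign the demands to the remaining slots.

In this section we project the servers to $V$, and write $X_i$ for the resulting configuration of fleet $i$ at the end of a round. For a set $Q$ of demands, $c(Q)$ is the multiset of their centers. The *idle* servers of fleet $i$ form the multiset $I_i=X_i-c(P_i)$. We have

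$$\|X_i-S\|\le w_i\qquad(0\le i<h).\tag{5}$$

Indeed, Lemma 3.1 bounds the left side by $3\cdot2^i/8$. This is at most $w_i$ for $i\ge1$, and for $i=0$ it forces $X_0=S$.

Within a round, unprimed and primed symbols refer to the beginning and the end. We put $Q=P\cap P'$, $C=P\setminus P'$, and $U=c(P'\setminus P)$. Thus $U$ is empty or consists of the requesting node $u$.

### 6.1 Choosing the vacant slots

We maintain a *chain* of multisets $H_i\subseteq I_i$, $0\le i\le h$, each of size $m-|P|$. The vacant slots will be $H_0\subseteq S$. Define

$$\Lambda_j=\sum_{i<j}\|H_{i+1}-H_i\|,\qquad\Lambda=\Lambda_h.$$

**Invariant 6.1** *At the end of each round, $\Lambda_j\le12w_j$ for all $j<h$.*

Initially all $H_i$ equal $S-c(P)$. For each round let $\mu=\|H_0'+U-H_0-c(C)\|$. This is the distance that vacancies travel, if dropped demands release them at their centers and the new demand consumes one at its center.

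**Lemma 6.1** *A chain satisfying Invariant 6.1 can be maintained on-line with $\sum\mu\le29(M+R)$.*

**Proof:** Fix a round, and let

$$E=\sum_{i=0}^h\|X_i'-X_i\|+\sum_{p\in C}w_{\mathit{level}(p)},\qquad J_i=X_i'-c(P_i'\cap Q).$$

The values of $E$ over all rounds sum to at most $M+R$.

For $0<i<h$ we have $J_i\subseteq X_i'-c(P_{i-1}'\cap Q)$. By (5), the latter multiset is within $2w_i$ of $J_{i-1}$. By Lemma 2.1, every sub-multiset of $J_i$ is therefore within $2w_i$ of a sub-multiset of $J_{i-1}$. Starting from a sub-multiset of $J_j$ with $j<h$ and repeating this step, we obtain sub-multisets of $J_{j-1},\dots,J_0$ whose consecutive distances sum to at most $4w_j$. We call this *projecting from level $j$*. The same argument applies to the multisets $I_i'$.

The update has three steps.

**Release.** We construct a chain $K_i\subseteq J_i$ of multisets of size $m-|Q|$. Let $j$ be the largest level in $C$, capped at $h-1$, with $j=0$ if $C$ is empty. Then $w_j\le E$. Since levels never decrease,

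$$H_i+c(C\cap P_i)\subseteq X_i-c(P_i'\cap Q).$$

For each $i\ge j$, use Lemma 2.1 to carry the left side to a sub-multiset $K_i$ of $J_i$, at distance at most $\|X_i'-X_i\|$. This has the required size unless $i=h-1$ and $C$ contains demands of level $h$. In that case add one arbitrary unused element of $J_i$ for each such demand. Each addition contributes at most $\Delta\le w_h$. Thus

$$\sum_{i\ge j}\|K_i-H_i-c(C)\|\le E.$$

Obtain $K_{j-1},\dots,K_0$ by projecting from level $j$. The potential $\Lambda$ of the new chain exceeds that of the old by at most $2E+4w_j\le6E$. Passing through level $j$ and using Invariant 6.1, we get

$$\|K_0-H_0-c(C)\|\le4w_j+E+12w_j\le17E.$$

**Allocation.** If $U$ is empty, then $J_i=I_i'$ and there is nothing to do. Otherwise we remove an element $z_i$ from each $K_i$, working down from level $h$. If $u\in K_i$, let $z_i=u$. This case applies at level $h$, because $K_h=J_h=I_h'+U$. If $u\notin K_i$, let $z_i$ be the mate of $z_{i+1}$ in a cheapest matching between $K_{i+1}$ and $K_i$. Since $I_i'$ is $J_i$ or $J_i-U$, in both cases $K_i-z_i\subseteq I_i'$.

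If $z_i=u$, the distance between levels $i+1$ and $i$ grows by at most $d(u,z_{i+1})$. Otherwise it shrinks by at least $d(z_{i+1},z_i)$. In both cases its change is at most

$$d(u,z_{i+1})-d(u,z_i).$$

These changes telescope, so $\Lambda$ falls by at least $d(u,z_0)$. The step contributes $d(u,z_0)$ to $\mu$.

**Repair.** While $\Lambda_j>12w_j$ for some $j<h$, replace the chain below level $j$ by projecting from level $j$ within the multisets $I_i'$. The potential falls by at least $\Lambda_j-4w_j$. The bottom multiset moves by at most $\Lambda_j+4w_j\le2(\Lambda_j-4w_j)$. Each repair lowers $\Lambda$ by at least $2/3$, so the loop ends, and its result is the chain $H'$.

The three steps give $\mu\le17E+2(\Lambda+6E-\Lambda')$. Summing over the rounds proves the lemma. ■

**Lemma 6.2** *For each $i<h$, the demands of $P_i$ can be matched into $S-H_0$ at total distance at most $13w_i$ from their centers.*

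**Proof:** We have $c(P_i)\subseteq X_i-H_i$, and $\|(X_i-H_i)-(S-H_0)\|\le w_i+\Lambda_i\le13w_i$. Apply Lemma 2.1. ■

### 6.2 Assigning the demands

Define $\Phi_i=\sum_{p\in P_i}d(c_p,\pi(p))$ and $\Phi=\sum_{i<h}\Phi_i$.

**Invariant 6.2** *At the end of each round, the multiset $\pi(P)$ equals $S-H_0$, and $\Phi_i\le52h\,w_i$ for all $i<h$.*

The invariant holds initially, with $\pi(p)=c_p$. Together with $\Delta\le w_h$, it gives $d(c_p,\pi(p))\le52h\,w_{\mathit{level}(p)}$ for every demand.

**Proof of Lemma 5.6:** It remains to maintain Invariant 6.2 with little movement. After a round, discard the demands of $C$, and put the new demand, if it survives, at its center. The occupied multiset is now $S-H_0-\pi(C)+U$. Its distance from $S-H_0'$ is at most

$$\nu=\mu+52h\sum_{p\in C}w_{\mathit{level}(p)}.$$

Move the demands to $S-H_0'$ along a cheapest matching. This costs at most $\nu$ and raises $\Phi$ by at most $h\nu$. Increases of level can only lower $\Phi$.

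Next, while some $i<h$ has $\Phi_i>4hf$, where $f=13w_i$, make the following correction. Move the demands of level at most $i$ to the positions given by Lemma 6.2. They travel at most $\Phi_i+f$ in total. The multiset left for the other demands changes by at most the same amount, so those demands can be rematched to it with movement at most $\Phi_i+f$.

After the correction, the sums for levels at most $i$ are each at most $f$. The sum for a higher level changes by at most $(f-\Phi_i)+(\Phi_i+f)=2f$. Hence $\Phi$ falls by at least $\Phi_i-2hf\ge\Phi_i/2$, while the movement is at most $3\Phi_i$. Since $\Phi_i\ge1$ whenever a correction is made, the corrections terminate.

The total movement is at most $(1+6h)\sum\nu$, which is $O(hM+h^2R)$ by Lemma 6.1. ■

## 7 Hierarchical networks

A network is *hierarchical* if $d$ is an ultrametric, as in [10]. On such a network a single fleet can respect the capacities directly, and the logarithmic losses disappear.

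**Theorem 7.1** *For $D=1$ and with the same cache sizes as the adversary, there is a deterministic $O(m)$-competitive algorithm on every hierarchical network, and a deterministic $O(nm)$-competitive algorithm on every network.*

The second claim follows from the first. Replace $d(u,v)$ by the length of the longest edge between $u$ and $v$ in a minimum spanning tree. This gives an ultrametric within a factor $n-1$ of $d$.

### 7.1 The algorithm

Round the distances up to powers of two. The balls of the ultrametric, which we call *clusters*, form a tree. Place each single node $u$ at height $1$, with a leaf $(u,\psi)$ at height $0$ below it for every object. Place each other cluster $\alpha$ at height $2\,\mathit{diam}(\alpha)$, and subdivide the tree into edges of unit length. For a non-root cluster $\alpha$, let $T_\alpha$ be the component that contains $\alpha$ when the vertex $\mathit{parent}(\alpha)$ is removed. Define

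$$\mathit{quota}(\alpha)=\mathit{size}(\alpha)+\big|\{p\in P:c_p\in\alpha,\ \mathit{age}(p)\ge\mathit{diam}(\mathit{parent}(\alpha))\}\big|,$$

where $\mathit{size}(\alpha)$ is the number of slots in $\alpha$.

We use one fleet of $m$ servers on this tree, starting at $X^0$. All levels remain zero, so radius equals age. To *advance* a set of servers toward a target, take each vertex occupied by the set that has no other such vertex on its path to the target, and move one of its servers one edge along that path.

The arrival step is as in Figure 1. Afterwards we repeat the following steps while either applies.

1. If some $T_\alpha$ contains more than $\mathit{quota}(\alpha)$ servers, advance them toward $\mathit{parent}(\alpha)$.
2. Otherwise, if the leaf of some demand $p$ has no server, advance all servers toward that leaf. Charge $p$ by adding $1$ to its age, and prune.

Property (3), Lemma 5.1, and Lemma 5.7 remain valid. We define $M$, $R$, and $F$ as before, with $M$ measured in the tree.

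### 7.2 Analysis

**Lemma 7.1** *Every round terminates, and $M+R+F=O(mL)+\mathrm{const}$.*

**Proof:** In an ultrametric, adding a node $x$ to a nonempty set $Z$ lengthens its minimum spanning tree by exactly $d(x,Z)$. View each reference transition as adding its new copies and then deleting old ones, one at a time. The *weight* of a deletion is the distance to the nearest remaining copy of the object. By the spanning tree identity, the weights sum to at most $L+\mathrm{const}$.

Redefine $\rho_p$ as the largest value of $d(c_p,A_t^*(\psi_p))$ during the life of $p$, and again let $\mathit{offset}(p)=\min\{b_p,\rho_p\}$. If the offset is $s>0$, then some deletion during that life removes the last copy at distance less than $s$ from $c_p$. Its weight is at least $s$.

Suppose that two demands with offsets $s\le s'\le2s$ select the same deletion. Their centers are within $s'$ of each other and their lives intersect, contrary to Lemma 5.1. So the offsets that select one deletion sum to at most twice its weight, and all offsets sum to $O(L)+\mathrm{const}$.

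Define off-line servers by borrowing, as in Lemma 5.3. The partner of $p$ is now initially the copy nearest to $c_p$. When a partner is deleted, it is replaced by the remaining copy nearest to it. The ultrametric inequality keeps the partner within $\rho_p$ of $c_p$, so simultaneous borrowers again have distinct partners. Each deletion therefore causes at most one change of partner. Thus the off-line movement and the number of rejected charges are both $O(L)+\mathrm{const}$.

The off-line servers obey all quotas. A demand centered in $\alpha$ that borrows from outside $\alpha$ has $\mathit{age}(p)\ge\rho_p\ge\mathit{diam}(\mathit{parent}(\alpha))$.

We now use the potential of [7]. If $x_e$ and $y_e$ are the numbers of on-line and off-line servers below edge $e$, it equals

$$\sum_e\big(m\,|x_e-y_e|+x_e(m-x_e)\big).$$

A unit of off-line movement raises it by at most $m$. Suppose that an on-line server crosses an edge, leaving a side that holds $a$ on-line and $b$ off-line servers. The potential changes by $2a-1-2m$ if $a>b$, and by $2a-1$ otherwise.

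In one advance the sides that are left are disjoint. If $j$ servers move, the potential therefore changes by at most $2m-j$, and by at most $-j$ if some side has $a>b$. Such a side exists in step 1, because the sides lie in $T_\alpha$ and contain all its on-line servers. It also exists in step 2 unless the off-line solution rejects the charge, because the sides contain all $m$ on-line servers and exclude the requested leaf.

Hence $M=O(mL)+\mathrm{const}$. Every step moves a server, so rounds terminate and $R\le M$. Finally, the proof of Lemma 5.5, with spanning tree length in place of $\mathit{span}$, gives $F=O(R+L)+\mathrm{const}$. ■

**Lemma 7.2** *Assignments can be chosen on-line with $d(c_p,\pi(p))\le\mathit{age}(p)$ and movement $O(M+R)$.*

**Proof:** Keep $m$ *markers* on the tree. At the end of a round, each demand has a marker above its leaf at height $2\,\mathit{age}(p)$, or at the root if that is lower. The other markers are at the idle servers. The quotas ensure that $T_\alpha$ contains at most $\mathit{size}(\alpha)$ markers.

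From one round to the next, the markers of dropped demands descend to their leaves. The free markers then follow a cheapest matching to the new idle servers and to the leaf of the new demand, if it survives. Finally, the markers of the demands climb. The total distance walked is at most $M+4R$.

The *home* of a marker is the last cluster that it visited, initially its own node. At most $\mathit{size}(\alpha)$ markers have homes inside any cluster $\alpha$, which is the feasibility condition of [10, Lemma 2.1]. The home of the marker of $p$ contains $c_p$ and has diameter at most $\mathit{age}(p)$. We give every marker its own slot in its home, and store each demand in the slot of its marker.

To update the slots, first raise each changed home to the smallest cluster $\beta$ that contains both its old and new values. Then lower these homes to their new values one at a time. The feasibility condition holds throughout.

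To lower a home from $\beta$, pick up the marker, leaving its slot vacant. If the home of the marker in hand contains the vacant slot, put the marker there. Otherwise, by feasibility, some slot in that home holds a marker with a strictly larger home. Exchange the two markers and continue. All of these moves stay inside $\beta$, and the homes strictly increase, so the lengths sum to $O(\mathit{diam}(\beta))$.

To change its home in this way, the marker walked between $\beta$ and one of its children, a distance of at least $\mathit{diam}(\beta)$. So the movement is $O(M+R)$. ■

Theorem 7.1 follows from Lemmas 7.1, 7.2, and 5.7. ■

## 8 Arbitrary transfer costs

For general $D$ we pass about one request in $D$ to an algorithm for $D=1$. The sample is chosen deterministically, so it must represent the requests well for all schedules at once.

**Theorem 8.1** *If a network has a deterministic $c$-competitive algorithm for $D=1$, then it has a deterministic $O(c\log^6n)$-competitive algorithm for every $D\ge1$, with the same cache sizes.*

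**Proof:** Mendel and Naor [14] show that for $0<\theta<1$, every metric space on $k$ points has a subset of at least $k^{1-\theta}$ points that embeds in an ultrametric with distortion $O(1/\theta)$. Apply this repeatedly with $\theta=1/\log_2(2n)$. We obtain a partition of $V$ into $O(\log n)$ *classes*, each with an ultrametric $d'$ such that $d\le d'\le\gamma d$, where $\gamma=O(\log n)$. Order each class so that its $d'$-balls are intervals, and build a balanced binary tree on this order.

*The sample.* Run the following rule separately for each class, object, and request type (read or write). A request adds $1/D$ to the *balance* of its node, and the balance of a set is the sum over its nodes. When the balance of the class is at least $1$, descend the binary tree, always entering a child of positive balance. Issue a *sampled* request of the same object and type at the node reached, and subtract $1$ from its balance.

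Every subtree keeps a balance greater than $-1$, and the balance of the class stays in $[0,1)$. An interval and its complement are each a disjoint union of $O(\log n)$ subtrees. So every interval has a balance of absolute value $O(\log n)$.

*A smoothed cost.* For $-1\le i\le h$, put $r_i=2^i/(2\gamma)$. Distinct $d'$-balls of radius $2^i$ in one class are more than $2r_i$ apart in $d$. For such a ball $B$ and a set $Z$ of nodes, let $f_{i,B}(Z)$ be the length of

$$[0,d(B,Z)]\cap[r_i/2,r_i].$$

Let $f(u,Z)$ be the sum of $f_{i,B}(Z)$ over all pairs $(i,B)$ with $u\in B$. Then

$$\frac{d(u,Z)}{16\gamma}\le f(u,Z)\le d(u,Z).$$

The upper bound holds because the intervals $[r_i/2,r_i]$ do not overlap. For the lower bound, suppose $\delta=d(u,Z)>0$ and choose $2^i\in(\delta/4,\delta/2]$. The ball $B$ containing $u$ has $d(B,Z)\ge r_i$, so it contributes $r_i/2$.

Define the *smoothed cost* of a read to be $f(u,A(\psi))$, and that of a write to be $f(u,A(\psi))+\mathit{st}(A(\psi))$. The true cost lies between $1/2$ and $16\gamma$ times the smoothed cost.

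*Comparison.* Fix any schedule, with transfers of total length $\ell$. Consider a transfer of $\psi$ of length $\delta$ to a node $x$, and let $a$ be the distance from $x$ to a given class. The transfer can lower $f_{i,B}(A(\psi))$ only if $d(x,B)<r_i$. For each $i$, at most one ball of the class qualifies, and it satisfies $d(x,B)=a$. The decrease is at most the length of $[a,a+\delta]\cap[r_i/2,r_i]$. So the decreases in one class sum to at most $\delta$.

Deletions cause no decrease, and the functions are bounded. Their total variation over time, summed over all objects, classes, and balls, is therefore $O(\ell\log n)+\mathrm{const}$. Similarly, a transfer raises $\mathit{st}(A(\psi))$ by at most its length, so these terms have total variation at most $2\ell+\mathrm{const}$.

Let $\Sigma$ be the smoothed cost of the original requests under this schedule. Let $\Sigma'$ be that of the sampled requests, each evaluated in the placement that served the request that triggered it. Then $\Sigma/D-\Sigma'$ is a sum of the above functions multiplied by the increments of interval balances. Summation by parts gives

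$$|\Sigma/D-\Sigma'|=O(\ell\log^2n)+\mathrm{const}.$$

Consider now two costs of the schedule: its total cost on the original requests divided by $D$, and its total cost on the sampled requests when transfers cost their length. Each is at most $O(\gamma\log^2n)=O(\log^3n)$ times the other, plus const.

Run the given algorithm on the sampled requests and adopt its placements. Applying the comparison once to this schedule and once to an optimal schedule proves the theorem. ■
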